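# CLEAR with Nested Step Sizes: Near-Optimal KKT Convergence for Multi-Objective LLM Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective unlearning for large language models (LLMs) can be posed as a weighted-Chebyshev problem with a hard tolerance on every loss. The CLEAR algorithm treats this problem by projected gradient descent on a quadratic penalty. Its average squared Karush–Kuhn–Tucker (KKT) error is known to be $O(T^{-1/2})$ under the linear independence constraint qualification (LICQ). We improve this rate to $\widetilde O(T^{-1})$ by changing only the scalar step size. For a fixed number $|\mathcal I|$ of objectives and any penalty coefficient $s\ge1$, a deterministic rule gives average error $O(\log^{3|\mathcal I|+1}(2s)/T+s^{-2})$. The bound is independent of the model dimension, allows an infeasible start, and needs only a uniform Mangasarian–Fromovitz condition (MFCQ). We also prove that constant step sizes cannot do better than $T^{-2/3}$.

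## 1 Introduction

An unlearned LLM must forget its target, keep its other knowledge, and withstand adversarial prompts. The authors of CLEAR (Anonymous) model these requirements as competing losses, each with its own tolerance. Their main result, Theorem 2, bounds the average squared KKT error of their penalty method by $O(T^{-1/2})$. A residual of size $\varepsilon$ therefore costs $O(\varepsilon^{-4})$ iterations.

The obstacle to a faster rate is classical. Accurate feasibility requires a large penalty, and a large penalty makes long gradient steps unstable. The best bounds we know for first-order quadratic penalty methods with nonconvex constraints are $\widetilde O(\varepsilon^{-3})$. The faster methods in Table 1 use a different update. This leads to our question:

> **Q:** *Can the CLEAR update reach the optimal exponent $\varepsilon^{-2}$ through the choice of step sizes **alone**?*

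Two difficulties stand in the way.

(1) **How can a useful long step be found?** Near the feasible set, the penalty gradient usually points across a narrow curved valley. Without LICQ, the curvatures of the valley walls have no spectral gap. The active constraints can also change at every step.

(2) **How can all iterates be controlled?** Long steps can raise the penalty function sharply, so the descent lemma is unavailable. The KKT metric nevertheless averages over every iterate.

Our contributions are as follows.

- **A near-optimal rate for the same update.** With $s=\sqrt T$, the average KKT error is $O(\log^{3|\mathcal I|+1}T/T)$. Each iteration evaluates one gradient of the penalty function.
- **Polylogarithmic cost of feasibility.** Stationarity $\varepsilon$ and constraint violation $\varepsilon_0$ are reached in $O(\varepsilon^{-2}\log^{3|\mathcal I|+1}(1/\varepsilon_0))$ iterations.
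- **Weaker assumptions.** We replace LICQ by MFCQ and drop the global smoothness assumption on the penalty function.
- **A lower bound for standard steps.** Constant steps, and all rules with steps at most $3/s$, have worst-case error $\Omega(T^{-2/3})$.

| Method | Update | Complexity |
|---|---|---|
| CLEAR (Anonymous) | Penalty gradient | $O(\varepsilon^{-4})$ |
| Lin et al. (2022); Goyens and Grapiglia (2026) | First-order quadratic penalty | $\widetilde O(\varepsilon^{-3})$ |
| Li et al. (2026) | Gradient step and accelerated multiplier step | $O(\varepsilon^{-5/2})$ |
| Boob et al. (2025); Jiang et al. (2026) | Jacobian-based subproblem or factorization | $O(\varepsilon^{-2})$ |
| **This work** | **Penalty gradient** | $\widetilde O(\varepsilon^{-2})$ |

Table 1: First-order evaluations needed for a KKT residual $\varepsilon$. Problem classes and regularity conditions differ between rows.

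## 2 Related Work

**1) Penalty and Constrained Methods.** The closest work is CLEAR, whose formulation, update and metric we keep. Zhang et al. (2026) prove the same $T^{-1/2}$ rate for equality-constrained multi-objective problems. Lin et al. (2022) obtain $\widetilde O(\varepsilon^{-3})$ with a proximal-point penalty method. Goyens and Grapiglia (2026) obtain $\widetilde O(\varepsilon_0^{-1}\varepsilon^{-2})$ for equality constraints under a Polyak–Łojasiewicz condition. Li et al. (2026) reach $O(\varepsilon^{-5/2})$ for composite problems, including exact penalties, by accelerating a multiplier update.

The order $\varepsilon^{-2}$ is necessary even without constraints (Carmon et al., 2020). It is attained by methods that solve subproblems or factor the constraint Jacobian (Cartis et al., 2014; Boob et al., 2025; Jiang et al., 2026). We do not improve on those evaluation counts. Our result is that gradient steps on one fixed quadratic penalty match their exponent, which to our knowledge is new.

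**2) Acceleration by Step Sizes.** Long steps accelerate gradient descent on convex functions (Grimmer, 2023; Altschuler and Parrilo, 2023). We borrow four ideas:

- Recursive interleaving of long and short steps comes from Kelner et al. (2022), who treat sums of non-interacting strongly convex components.
- Returning to a valley floor before a long step is the ravine idea of Gelfand and Tsetlin, analyzed by Davis et al. (2024).
- Normalized steps with shrinking lengths come from subgradient methods (Goffin, 1977; Davis et al., 2018).
- The length bound for self-contracted curves is due to Manselli and Pucci (1991) and Daniilidis et al. (2015).

## 3 LLM Unlearning Preliminary

**1) The Scalarized Problem.** Let $f_i:\mathbb R^n\to\mathbb R$, $i\in\mathcal I$, be the losses and $\delta_i$ their tolerances. For a positive preference vector $\lambda$ with $\sum_i\lambda_i=1$, the problem is
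$$\min_{\theta,\sigma}\ \sigma\quad\text{s.t.}\quad f_i(\theta)\le\delta_i,\quad \lambda_if_i(\theta)\le\sigma,\quad i\in\mathcal I.$$
Throughout, $p=2|\mathcal I|$ and $m=3|\mathcal I|+1$.

**2) The CLEAR Update.** Add slacks and write $z=(\theta,\sigma,\mu,\nu)\in\mathcal D=\mathbb R^{n+1}\times\mathbb R_+^p$. CLEAR iterates
$$z_{t+1}=\Pi_{\mathcal D}\big(z_t-\eta_t\nabla\Phi(z_t)\big),\tag{1}$$
where
$$\Phi(z)=\sigma+\frac s2\sum_i(f_i(\theta)+\mu_i-\delta_i)^2+\frac r2\sum_i(\lambda_if_i(\theta)+\nu_i-\sigma)^2 .$$
Except in Theorem 2, we take $r=s$, as the original analysis does. Then $\Phi=\sigma+\frac s2\|c\|^2$, where $c(z)\in\mathbb R^p$ lists the residuals. The slack block of $\nabla\Phi(z)$ is $y(z)=s\,c(z)$.

## 4 Methodology

We first describe a step by its length, and then choose the lengths recursively. The constants $u_j,N_j,\tau_j,R,\chi$ are given in Appendix A.1. None depends on $s$, $T$ or $n$.

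### 4.1 Moves and Directions

Let $g(z)$ be $\nabla\Phi(z)$ with every slack coordinate $i$ such that $z_i=0$ and $\partial_i\Phi(z)>0$ set to zero. Write $\hat g=g/\|g\|$. A *move of length* $a>0$ is the update (1) with $\eta=a/\|g(z)\|$. Its endpoint and *direction* are
$$z^+=\Pi_{\mathcal D}(z-a\hat g(z)),\qquad d(z,a)=(z-z^+)/a .$$
We also set $d(z,0)=\hat g(z)$. Always $\|d\|\le1$.

### 4.2 Nested Sweeps

The procedure Seek takes short moves until it finds a direction away from a given subspace. The procedure Sweep uses Seek to take long moves at points with independent directions, and gradually shrinks its scale.

```
Sweep(0, ℓ):  propose length 0.

Sweep(j, ℓ), for j ≥ 1:
  for stage k = 0, 1, 2, ..., with ℓ_k = ℓ / 2^k:
    repeat N_j times:                        (one round)
      W ← {0}
      repeat j times:
        d ← Seek(W, u_j² ℓ_k)
        propose length u_j ℓ_k               (a long move)
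        W ← W + span{d}

Seek(W, ℓ):  run Sweep(dim W, ℓ) again and again.
```

Two rules end these calls. Ending a call also ends all calls inside it.

- **Screening.** When length $a$ is proposed at $z$, every running Seek$(W,\cdot)$ tests whether $\operatorname{dist}(d(z,a),W)>\tau_{\dim W}$. If so, the outermost such Seek returns $d(z,a)$ and no move is made. If no test fires, the move is made.
- **Exit.** Sweep$(j,\ell)$ ends as soon as the iterate is farther than $\ell$ from the point where that sweep began.

Since $\tau_0=1/2$, a proposal of length $0$ always triggers a return. Proposals at the same point share one gradient.

### 4.3 The Proposed Step-Size Rule

An outer loop matches the scale to the current level $\rho$ of stationarity.

```
Algorithm 1: CLEAR with nested step sizes
Input: z_0 ∈ D and s = r ≥ 1.  Set ρ ← 1.
loop:                                        (one epoch)
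  Run Sweep(m, χρ) R times in a row. Stop the epoch at once if a
    length is about to be proposed at a point z with ‖g(z)‖ ≤ ρ.
  if the epoch was stopped:  declare z a checkpoint;  ρ ← ρ/2
  else:                      ρ ← min{1, 2ρ}
```

Every move counts as one iteration. A checkpoint with $g=0$ is a fixed point of (1), and the iterates then stay there.

## 5 Theoretical Analysis

### 5.1 Preliminaries

**Assumption 1.** There are $M,L,c_0>0$ such that:

1. Each $f_i$ is nonnegative and $M$-Lipschitz, and $\nabla f_i$ is $L$-Lipschitz.
2. (Uniform MFCQ.) For every $\theta$ and every $\alpha\ge0$ supported on $\{i:f_i(\theta)\ge\delta_i\}$, we have $\|\sum_i\alpha_i\nabla f_i(\theta)\|\ge c_0\|\alpha\|_1$.

The original proof also uses the first condition. It uses LICQ through a uniform lower bound on the smallest singular value of the gradients with $f_i\ge\delta_i$. Such a bound implies the second condition, which also allows dependent gradients.

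### 5.2 KKT-based Optimality Metric

For multipliers $(\alpha,\beta)$, the CLEAR metric is $\mathcal E=\mathcal E^{\rm stat}+\mathcal E^{\rm primal}+\mathcal E^{\rm dual}+\mathcal E^{\rm cs}$, where
$$\begin{aligned}
\mathcal E^{\rm stat}&=\Big(1-\sum_i\beta_i\Big)^2+\Big\|\sum_i(\alpha_i+\lambda_i\beta_i)\nabla f_i\Big\|^2,\\
\mathcal E^{\rm primal}&=\max_i[f_i-\delta_i]_+^2+\max_i[\lambda_if_i-\sigma]_+^2,\\
\mathcal E^{\rm dual}&=\max_i[-\alpha_i]_+^2+\max_i[-\beta_i]_+^2,\\
\mathcal E^{\rm cs}&=\max_i|\alpha_i(f_i-\delta_i)|^2+\max_i|\beta_i(\lambda_if_i-\sigma)|^2 .
\end{aligned}$$
Let $\bar y(z)=(\bar\alpha,\bar\beta)\ge0$ be the slack block of $\nabla\Phi(z)-g(z)$. We evaluate $\mathcal E_t$ at $z_t$ with the multipliers $\bar y$ of the latest checkpoint, and with zero multipliers before the first checkpoint. The original proof uses $y(z_t)$ instead. Neither choice enters the update.

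### 5.3 Theoretical Results

**Theorem 1 (Near-Optimal Convergence).** *Let Assumption 1 hold. Run Algorithm 1 with any $\lambda$, any $z_0\in\mathcal D$ and any $s=r\ge1$. There is a constant $C$, depending only on $|\mathcal I|,L,M,c_0$ and an upper bound on $|\sigma_0|+\|c(z_0)\|$, such that:*

*(a) For every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathcal E_t\le C\left(\frac{\log_2^{m}(2s)}{T}+\frac1{s^2}\right).$$
*In particular, $s=\sqrt T$ gives the rate $O(\log^{3|\mathcal I|+1}T/T)$.*

*(b) For every $\varepsilon\in(0,1]$, within $C\varepsilon^{-2}\log_2^m(2s)$ iterations there is a checkpoint with $\mathcal E^{\rm stat}\le C\varepsilon^2$, $\mathcal E^{\rm dual}=0$ and $\mathcal E^{\rm primal}+\mathcal E^{\rm cs}\le Cs^{-2}$.*

**Theorem 2 (Limit of Standard Steps).** *Fix $T\ge2$ and $s,r\ge1$. Suppose the step sizes in (1) are a positive constant, or are chosen by any rule with $0\le\eta_t\le3/r$. There is an instance with $n=|\mathcal I|=L=M=1$ that satisfies Assumption 1 and LICQ, and a start with coordinates in $[0,3]$, such that for all multipliers*
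$$\frac1T\sum_{t=0}^{T-1}\mathcal E_t\ge\frac19T^{-2/3}.$$

The proofs are in Appendix A. We add two remarks.

- The exponent of $T$ in Theorem 1(a) is optimal, since the average is at least $\mathcal E_0/T$. The exponent of $\varepsilon$ in (b) matches the unconstrained lower bound of Carmon et al. (2020).
- Taking $s=T^k$ for any fixed $k\ge1/2$ preserves the rate and reduces the violation at checkpoints to $O(T^{-k})$.

## 6 Conclusion

For a fixed number of objectives, the ill-conditioning of the CLEAR penalty costs only a polylogarithmic factor. Nested step sizes improve the average KKT rate from $T^{-1/2}$ to $\widetilde O(T^{-1})$ under a weaker constraint qualification. Tuning a constant step cannot achieve this.

## Limitations

The analysis assumes exact gradients, and $\chi$ requires bounds on $L,M,c_0$. The constants grow extremely fast with $|\mathcal I|$ and are impractical for four objectives, so this is a complexity result and we report no experiments. The rule stores $O(m^2)$ vectors. We do not know whether the logarithmic factor can be removed for this update.

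# Appendix

## A Additional Theoretical Details

The letter $C$ denotes constants with the dependence allowed in Theorem 1. Its value may change between occurrences.

### A.1 Constants and Basic Estimates

We use one external result. It is the rectifiability theorem of Daniilidis et al. (2015), which allows discontinuous curves, applied to a piecewise constant curve.

**Fact.** *There is $\Gamma$, depending only on $m$, with the following property. If $v_1,\dots,v_K\in\mathbb R^{m+1}$ satisfy $\|v_{i+1}-v_l\|\le\|v_i-v_l\|$ for all $i<l$, then $\sum_i\|v_{i+1}-v_i\|\le\Gamma\operatorname{diam}\{v_i\}$.*

Enlarge $\Gamma$ so that $\Gamma\ge m$. Put $\varphi=1/(100\Gamma)$, $\tau_0=1/2$ and $\Lambda_0=1$. For $j=1,\dots,m$, define
$$h_j=\frac{(\tau_{j-1}/j)^j}{64},\qquad K_j=\Big\lceil\frac{8\Gamma}{h_j}\Big\rceil,\qquad u_j=\frac{\varphi^2h_j}{100jK_j},\qquad N_j=K_j\Big\lceil\frac5{u_jh_j}\Big\rceil,$$
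$$\Lambda_j=20j\Gamma N_j\Lambda_{j-1},\qquad \tau_j=\frac{\varphi h_j}{\Lambda_j},\qquad \xi_j=\frac{\varphi^2u_j^2}{100\Lambda_j}.$$
The sequence $\Lambda_j$ increases, while $h_j,u_j,\tau_j,\xi_j$ decrease. With $\kappa$ from Lemma 1, set
$$R=\lceil80\Lambda_m\rceil,\qquad \chi=\min\{1,\xi_m/(L\kappa)\}.$$

**Lemma 1.** *There are $\kappa,\kappa'$ depending only on $|\mathcal I|,M,c_0$ such that, for all $z,w\in\mathcal D$:*

*(a) $\|y(z)\|_1\le\kappa(1+\|g(z)\|)$.*

*(b) $\Phi(w)\ge\Phi(z)+\langle g(z),w-z\rangle-\frac L2\|y(z)\|_1\|w-z\|^2$.*

*(c) Suppose $\|g(z)\|\le1$ and use the multipliers $\bar y(z)$. At $z$ we have $\mathcal E^{\rm stat}\le C\|g(z)\|^2$, $\mathcal E^{\rm dual}=0$ and $\mathcal E^{\rm primal}+\mathcal E^{\rm cs}\le Cs^{-2}$. At $w$ we have $\mathcal E\le C(\|g(z)\|^2+\|w-z\|^2+s^{-2})$.*

*(d) Some $z^*\in\mathcal D$ has $c(z^*)=0$ and $\|z^*-z\|\le\kappa'\|c(z)\|$.*

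*(e) $\Phi(z)\ge\frac12\|c(z)\|^2-\|c(z)\|\ge-\frac12$.*

*Proof.* (a) A coordinate of $\bar y$ is nonzero only when its slack is zero and its constraint is violated. It then equals $s$ times the violation. Differentiating $\Phi$ gives
$$1-\sum_i\bar\beta_i=g_\sigma+\sum_ig_{\nu_i},\qquad
\sum_i(\bar\alpha_i+\lambda_i\bar\beta_i)\nabla f_i=g_\theta-\sum_i(g_{\mu_i}+\lambda_ig_{\nu_i})\nabla f_i .\tag{2}$$
The first identity bounds $\|\bar\beta\|_1$ by a multiple of $1+\|g\|$. The second identity and MFCQ then bound $\|\bar\alpha\|_1$ in the same way. Finally, $\|y-\bar y\|\le\|g\|$.

(b) Convexity gives $\frac s2\|c(w)\|^2\ge\frac s2\|c(z)\|^2+\langle y(z),c(w)-c(z)\rangle$. Each component of $c$ has an $L$-Lipschitz gradient, so the claim holds with $\nabla\Phi$ in place of $g$. Moreover, $\langle\nabla\Phi(z)-g(z),w-z\rangle\ge0$.

(c) Equation (2) bounds the stationarity error. By (a), $\|y\|_1\le2\kappa$, so every violation is at most $2\kappa/s$. Every complementarity product equals $\bar y_i^2/s$. With these multipliers fixed, all residuals are $C$-Lipschitz in the point.

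(d) Let $v(\theta)=\max_i[f_i(\theta)-\delta_i]_+$, so that $v(\theta)\le\|c(z)\|$. Let $\theta^*$ minimize the coercive function $v(\cdot)+\frac{c_0}2\|\cdot-\theta\|$. Then $\|\theta^*-\theta\|\le2\|c(z)\|/c_0$.

If $v(\theta^*)>0$, optimality gives a convex combination of gradients of violated constraints with norm at most $c_0/2$. This contradicts MFCQ, so $\theta^*$ is feasible. Take $\sigma^*=\max\{\sigma,\max_i\lambda_if_i(\theta^*)\}$ and choose the slacks so that $c(z^*)=0$. Each of these coordinates changes by at most $2(\|c(z)\|+M\|\theta^*-\theta\|)$.

(e) Since $f_i,\nu_i\ge0$, we have $\sigma\ge-\|c(z)\|$. ∎

Fix a level $\rho\in(0,1]$ and put $b=L\kappa/\rho$. Call $x\in\mathcal D$ *regular* if $\|g(x)\|>\rho$. By Lemma 1(a), regular points satisfy
$$L\|y(x)\|_1\le2b\|g(x)\|.\tag{3}$$
To account for the projection, define $Q(x,0,w)=\langle\hat g,x-w\rangle$ and, for $a>0$,
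$$Q(x,a,w)=\langle\hat g,x-w\rangle+\sum_{i\text{ slack}}[\hat g_i-x_i/a]_+\,w_i ,\qquad \hat g=\hat g(x).$$

**Lemma 2.** *Let $x$ be regular and $w\in\mathcal D$. Then $Q=Q(x,a,w)$ is nondecreasing in $a\ge0$, and*
$$|Q-\langle d(x,a),x-w\rangle|\le a/4,\tag{4}$$
$$\|x^+-w\|^2\le\|x-w\|^2-2aQ+a^2,\tag{5}$$
$$Q\ge\frac{\Phi(x)-\Phi(w)}{\|g(x)\|}-b\|x-w\|^2.\tag{6}$$

*Proof.* Monotonicity holds because $x_i,w_i\ge0$. Together with Lemma 1(b) and (3), it gives (6). Claims (4) and (5) are trivial for $a=0$.

For $a>0$, a slack coordinate has $d_i=\hat g_i-[\hat g_i-x_i/a]_+$. Hence
$$S:=Q-\langle d,x-w\rangle=\sum_{i\text{ slack}}[\hat g_i-x_i/a]_+x_i\in[0,a/4].$$
Expanding the square gives $\|x^+-w\|^2=\|x-w\|^2-2aQ+2aS+a^2\|d\|^2$. A truncated coordinate contributes $2a\hat g_ix_i-x_i^2\le a^2\hat g_i^2$ to the last two terms. Any other coordinate contributes $a^2\hat g_i^2$. ∎

Call $a^2+2ab\Delta^2$ the *$\Delta$-cost* of a move of length $a$. Costs of several moves are added. For regular $x$, (5) and (6) give
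$$\Phi(w)\le\Phi(x),\ \ \|x-w\|\le\Delta\quad\Longrightarrow\quad\|x^+-w\|^2\le\|x-w\|^2+\text{($\Delta$-cost)}.\tag{7}$$

### A.2 Counting Large Displacements

**Lemma 3.** *Consider a trajectory of regular points with diameter at most $\Delta$, divided into $K$ consecutive pieces that share endpoints. Let $V$ be a subspace with $\dim V\le m$, and let $h>0$. Suppose each piece has diameter greater than $h$, has $\Delta$-cost at most $\varphi^2h^2$, and has lengths and directions satisfying $\sum_ta_t\operatorname{dist}(d_t,V)\le\varphi h$. Then $K\le1+3\Gamma\Delta/h$.*

*Proof.* Let $w_i$ minimize $\Phi$ over piece $i$, and let $x$ be the point shared by pieces $i$ and $i+1$. By (7), $\|x-w_i\|\le\varphi h$.

Let $w$ be a trajectory point with $\Phi(w)\le\Phi(w_{i+1})$. By (7), piece $i+1$ lies within $\|x-w\|+\varphi h$ of $w$. Its diameter exceeds $h$, so $\|x-w\|>h/2-\varphi h$. This excludes $w=w_i$ and applies to $w=w_{i+1}$. Therefore
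$$\Phi(w_{i+1})<\Phi(w_i),\qquad\|w_{i+1}-w_i\|\ge h/2-2\varphi h .$$
For $l>i$, we can now apply (7) with $w=w_l$ on pieces $i$ and $i+1$:
$$\|w_{i+1}-w_l\|^2\le\|w_i-w_l\|^2+2\varphi^2h^2.$$

Let $P$ and $P^\perp$ project onto $V$ and $V^\perp$, and put $k=l-i-1$. Consecutive points $P^\perp w_i$ are at most $2\varphi h$ apart. Hence
$$\|P^\perp(w_i-w_l)\|^2-\|P^\perp(w_{i+1}-w_l)\|^2\le4\varphi^2h^2(2k+1).$$
The last two displays give
$$\|P(w_{i+1}-w_l)\|^2\le\|P(w_i-w_l)\|^2+9\varphi^2h^2\big((k+1)^2-k^2\big).$$
Thus the points $v_i=(Pw_i,\,3\varphi h\,i)\in V\times\mathbb R$ satisfy the hypothesis of the Fact. It yields
$$(K-1)(h/2-4\varphi h)\le\Gamma\big(\Delta+3(K-1)\varphi h\big).$$
Since $1/2-4\varphi-3\Gamma\varphi\ge1/3$, the claim follows. ∎

### A.3 The Cost of a Sweep

**Lemma 4.** *Let $1\le j\le m$ and $b\ell\le\xi_j$. Consider the first $H$ moves of Sweep$(j,\ell)$, with departure points $x_0,\dots,x_{H-1}$ and lengths $a_0,\dots,a_{H-1}$. Suppose that:*

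- *the departure points are regular, and $\nabla\Phi$ is $\gamma$-Lipschitz on them;*
- *every direction proposed up to and including the last of these moves is within $\tau_j$ of one subspace $V$ with $\dim V\le j$.*

*Let $J\ge1$ be an integer with $2^{J-1}\ge16\sqrt m\,\gamma\ell/\rho$. Then*
$$\sum_ta_t\le\Lambda_j\ell,\qquad\sum_ta_t^2\le\varphi^2\ell^2/2,\qquad H\le C_jJ^j,$$
*where $C_j$ depends only on $m$ and $j$.*

*Proof.* We use induction on $j$, and drop the subscript from $h_j,K_j,u_j,N_j$. Every length proposed in stage $k$ is at most $u\ell_k$.

Call a prefix $x_0,\dots,x_t$, with $t<H$, *confined* if, for every $k$, its points from the start of stage $k$ onward have diameter at most $2\ell_k$. We show by induction on $t$ that every prefix is confined. The case $t=0$ is trivial. In Steps 𝔄 and 𝔅, lengths are measured in units of $\ell_k$ for the stage under discussion, so that $b\le\xi_j$.

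**Step 𝔄 (Costs).** Suppose $x_0,\dots,x_t$ is confined. Consider the part of a Seek$(W,u^2)$, called in stage $k$, that lies in this prefix. Let $i=\dim W<j$. If $i=0$, it makes no move. This is the only case when $j=1$.

If $i\ge1$, screening ensures that the induction hypothesis applies to each of its sweeps, with subspace $W$. Each such sweep satisfies
$$\text{$2$-cost}\le\varphi^2u^4/2+8\xi_j\Lambda_iu^2\le\varphi^2u^4,\qquad \sum a\operatorname{dist}(d,W)\le\tau_i\Lambda_iu^2\le\varphi u^2 .$$
Each completed sweep has diameter greater than $u^2$. Lemma 3, with $\Delta=2$ and $u^2$ in place of $h$, shows that the Seek contains at most $2+6\Gamma/u^2\le8\Gamma/u^2$ sweeps, including an unfinished one. So its lengths sum to at most $8\Gamma\Lambda_{j-1}$, and their squares sum to at most $4\Gamma\varphi^2u^2\le u^2$.

Now add the long moves and the single move leaving $x_t$. Among the first $t+1$ moves, each round satisfies
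$$\sum a\le10j\Gamma\Lambda_{j-1},\qquad\sum a^2\le2ju^2,\qquad\#\text{moves}\le C_j'J^{j-1},\tag{8}$$
where $C_j'$ depends only on $m$ and $j$. Sum over stage $k$ and all later stages, whose scales halve. The total length is at most $\Lambda_j$, and $8\xi_j\Lambda_j\le u^2$. Using $N\le6K/(uh)$, we obtain:
$$\begin{gathered}\text{each round of stage $k$ has $2$-cost at most }3ju^2;\\ \text{the total $2$-cost from stage $k$ onward is at most }4jNu^2\le\varphi^2/2.\end{gathered}\tag{9}$$

**Step 𝔅 (Contraction).** Suppose also that $t+1<H$. We prove the diameter bounds for $x_0,\dots,x_{t+1}$ by induction on $k$. The exit rule gives the case $k=0$.

Assume the bound for $k$, and assume stage $k$ is completed in this prefix. Let $q$ minimize $\Phi$ among the points of the prefix from the start of stage $k$ onward. It suffices to find a point of stage $k$ within $1/4$ of $q$. Indeed, (7) and (9) then keep all later points within $1/2$ of $q$, which is the bound for $k+1$. Suppose that there is no such point.

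**Step 𝔅.1 (A round of small diameter makes progress).** Take a round of stage $k$ with diameter at most $h$. Let $D=[d_1,\dots,d_j]$ collect the directions returned by its Seek calls. Each column is at distance at least $\tau_{j-1}$ from the span of the preceding ones. So the product of the singular values is at least $\tau_{j-1}^j$. Each singular value is at most $\sqrt j$, so the smallest is at least $64\sqrt j\,h$.

Let $P$ project onto $V$. Since $\|D-PD\|\le\sqrt j\,\tau_j$, the smallest singular value of $PD$ is at least $32\sqrt j\,h$. Thus $PD$ has range $V$, and
$$\max_i|\langle d_i,v\rangle|\ge32h\|v\|\quad\text{for all }v\in V.$$

Let $e$ be the first point of the round minus $q$. It is a signed sum of moves, so $\operatorname{dist}(e,V)\le\tau_j\Lambda_j=\varphi h$. Hence $\|Pe\|\ge1/8$, and some $i$ has $|\langle d_i,e\rangle|\ge4h-\varphi h\ge3h$.

Write $d_i=d(x,a)$. Here $a\le u$, and $x$ is the departure point of the following long move. The diameter bound on the round gives $|\langle d_i,x-q\rangle|\ge2h$. By (4), $|Q(x,a,q)|\ge h$. By (6), $Q(x,a,q)\ge-4\xi_j>-h$. Therefore $Q(x,u,q)\ge Q(x,a,q)\ge h$.

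**Step 𝔅.2 (Such rounds are frequent).** Each round has $2$-cost at most $3ju^2\le\varphi^2h^2$ and satisfies $\sum a\operatorname{dist}(d,V)\le\varphi h$. Since $K>1+6\Gamma/h$, Lemma 3 shows that any $K$ consecutive rounds include one of diameter at most $h$.

By (5), (7) and Step 𝔅.1, these $K$ rounds lower the squared distance to $q$ by at least $2uh-3jKu^2\ge uh$. The whole stage lowers it by at least $(N/K)uh\ge5$. It was at most $4$ initially, which is a contradiction. Hence every prefix is confined.

**Step ℭ (Number of stages).** We show that stage $k=J-1$ is not completed in a confined prefix. Suppose it is. Let $G$ be $\nabla\Phi$ at its first point, and put $\zeta=2\gamma\ell_k$. Throughout the stage, $\|\nabla\Phi-G\|\le\zeta$. Also $\sqrt m\,\zeta\le\rho/8$.

Let $A(x)$ be the set of slack coordinates with $x_i=0$ and $G_i>\zeta$. Their partial derivatives stay positive, so $A(x)$ can only grow. It therefore changes in at most $p$ moves.

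Consider a move that leaves $A$ unchanged, and let $G^A$ be $G$ with the coordinates in $A$ set to zero. There are three kinds of coordinates.

- On $A$, both $g$ and $\|g\|d$ vanish.
- Off $A$, where the projection in (1) is inactive, both equal $\partial_i\Phi$.
- On the remaining coordinates, $x_i^+=0$ and $G_i\le\zeta$. Both values then lie in $[0,\partial_i\Phi]\subseteq[G_i-\zeta,G_i+\zeta]$.

Thus $g$ and $\|g\|d$ are both within $\sqrt{p+1}\,\zeta\le\rho/8$ of $G^A$. It follows that
$$\Big\langle d,\frac{G^A}{\|G^A\|}\Big\rangle\ge\frac{\|g\|-\rho/4}{\|g\|}\ge\frac34 .$$
The stage has at least $N$ long moves, and $Nu\ge40m$. Among the at most $p+1\le m$ stretches with constant $A$, one has total length at least $(N-p)u\ell_k/m\ge39\ell_k$. Its displacement exceeds $2\ell_k$, contradicting confinement.

All $H$ moves therefore lie in the first $J$ stages. Step 𝔄 with $t=H-1$ gives the three claims, with $C_j=NC_j'$. ∎

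### A.4 Proof of Theorem 1

In this subsection, a sweep means a call Sweep$(m,\ell)$ made by Algorithm 1. It has $\ell=\chi\rho$, so $b\ell\le\xi_m$. Write $\Lambda=\Lambda_m$.

**Step 𝔄 (One sweep).** Let $\theta^\circ$ be the model at the start of the sweep, and set
$$V=\operatorname{span}\{\nabla f_i(\theta^\circ):i\in\mathcal I\}\times\mathbb R^{1+p}.$$
Then $\dim V\le m$. Every proposal is made at a regular point within $\ell$ of the start. The $\theta$-block of its direction is a combination of the $\nabla f_i(\theta)$ whose coefficients have $\ell_1$-norm at most $\|y\|_1/\|g\|$. By (3),
$$\operatorname{dist}(d,V)\le L\ell\|y\|_1/\|g\|\le2b\ell\le\tau_m .$$
Since $\nabla\Phi$ is Lipschitz on bounded sets, Lemma 4 applies. The sweep ends after finitely many moves. Its length is at most $\Lambda\ell$, its $3\ell$-cost is at most $\varphi^2\ell^2$, and its displacement is at most $2\ell$.

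For the analysis, we maintain an *anchor* $w\in\mathcal D$ within $\ell/4$ of the start of each sweep. The first anchor is $z_0$.

**Step 𝔄.1 (Exit).** If the sweep exits, its endpoint is farther than $3\ell/4$ from $w$. Summing (5) and (6) gives
$$\frac{9\ell^2}{16}\le\frac{\ell^2}{16}+\varphi^2\ell^2+2\sum_ta_t\frac{\Phi(w)-\Phi(x_t)}{\|g(x_t)\|}.$$
Hence some departure point $x$ satisfies
$$\Phi(w)-\Phi(x)\ge\frac{\|g(x)\|\,\ell}{5\Lambda}\ge\frac{\chi\rho^2}{5\Lambda}.\tag{10}$$
Take a departure point of least value as the next anchor. By (7), the endpoint is within $\varphi\ell$ of it. The scale does not decrease after an exit, so this anchor is valid. A *full* epoch, meaning one that is not stopped, thus lowers the anchor value by at least $16\chi\rho^2$.

**Step 𝔄.2 (Stop).** If the epoch stops at $z$, then $\|z-w\|\le5\ell/4$ and $\|y(z)\|_1\le2\kappa$. Lemma 1(b) gives
$$\Phi(z)\le\Phi(w)+\tfrac54\rho\ell+\tfrac{25}{16}L\kappa\ell^2\le\Phi(w)+2\chi\rho^2 .$$
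Take $z$ as the next anchor.

**Step 𝔅 (The first checkpoint).** Until the first checkpoint, $\rho=1$ and $\ell=\chi$. Suppose the point $x$ in (10) has $\|c(x)\|>\ell/(8\kappa')$. Then $\|g(x)\|\ge s\|c(x)\|/(2\kappa)$, so the anchor value falls by at least $s/C$. Since $\Phi(z_0)\le Cs$ and $\Phi\ge-1/2$, this can happen in at most $C$ sweeps.

So within $C$ sweeps we meet either a checkpoint or a completed sweep with $\|c(x)\|\le\ell/(8\kappa')$. In the second case, Lemma 1(d) gives $z^*$ within $\ell/8$ of $x$. Since $\|z^*-z_0\|\le C$, we have $\Phi(z^*)=\sigma^*\le C$.

For this one sweep, choose the next anchor to have least value among $z^*$ and the departure points from $x$ onward. By (7), it is within $\ell/4$ of the endpoint. Its value is at most $C$, so (10) allows only $C$ further exits before a checkpoint.

The first checkpoint $\bar z$ therefore occurs within $C$ sweeps, and all iterates up to it are within $C$ of $z_0$. Moreover, $\Phi(\bar z)=\bar\sigma+\|y(\bar z)\|^2/(2s)\le C$.

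**Step ℭ (Summation).** Consider any number of consecutive finished epochs that begin right after the first checkpoint. Let $F$ and $S$ be the sums of $\rho^2$ over the full and the stopped epochs among them. Between two stopped epochs at level $\rho$ there is a full epoch at level $\rho/2$. Hence $S\le4F+4/3$. By Step 𝔄, the anchor after these epochs satisfies
$$-\tfrac12\le\Phi(w)\le C-16\chi F+2\chi S\le C+3\chi-8\chi F .$$
Together with Step 𝔅, this gives
$$\sum_{\text{all epochs}}\rho^2\le C .\tag{11}$$

It also gives $\Phi(w)\le C$ for all anchors from the first checkpoint onward. By Lemma 1(e), $\|c(w)\|\le C$. Since $c$ is Lipschitz, this and Step 𝔅 show that $\|c(z_t)\|\le C$ for all $t$. Consequently $\nabla\Phi$ is $Cs$-Lipschitz on the set of iterates. We may take $J\le C\log_2(2s)$ in Lemma 4, so each epoch has at most $C\log_2^m(2s)$ moves.

Now let a move leave $z_t$ in an epoch of level $\rho$, and let $\bar z$ be the latest checkpoint. Since the halving at $\bar z$, the level has only doubled or stayed at $1$. Thus $\|g(\bar z)\|\le\min\{1,2\rho\}$. By (11), at most $C$ epochs have level $1$, so the levels since $\bar z$ sum to at most $C\rho$. An epoch displaces the iterate by at most $2R\chi$ times its level, so $\|z_t-\bar z\|\le C\rho$. Lemma 1(c) yields
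$$\mathcal E_t\le C(\rho^2+s^{-2}).$$
The same bound holds before the first checkpoint, where $\rho=1$ and $\mathcal E_t\le C$. If the iterates rest at a point with $g=0$, then $\mathcal E_t\le Cs^{-2}$. Summing with (11) gives
$$\sum_{t<T}\mathcal E_t\le C\log_2^m(2s)+CTs^{-2},$$
which proves (a).

For (b), all levels exceed $\varepsilon/2$ until a checkpoint with $\|g\|\le\varepsilon$ is found. By (11), this takes at most $C\varepsilon^{-2}$ epochs. Lemma 1(c) gives the stated errors at that checkpoint. ∎

### A.5 Proof of Theorem 2

Take $\lambda=1$ and $\delta=4$. In both instances below, $0\le f\le3$. The tolerance is never active, so MFCQ and LICQ hold. Write $\alpha=s(f+\mu-4)$ and $\beta=r(f+\nu-\sigma)$ for the penalty derivatives. Let $(\alpha',\beta')$ denote arbitrary multipliers in the metric.

**Step 𝔄 (Steps at most $3/r$).** Let $\omega=\min\{1,\sqrt{r/(3T)}\}$ and $v=1/(1+2\omega^2)$. Set $f(\theta)=2+\omega\theta$ on $[-1/\omega,0]$. On each side of this interval, let $f'$ fall linearly to zero over a length $\omega$ and then stay zero. Start from
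$$\theta_0=0,\qquad\sigma_0=2-\frac{1-\omega^2v}{r},\qquad\mu_0=2-\frac{\omega^2v}{s},\qquad\nu_0=0.$$
Then $\alpha=-\omega^2v$, $\beta=1-\omega^2v\ge2/3$ and $\alpha+\beta=v$.

A step of size $\eta$ lowers $f$ and $\sigma$ by $\eta\omega^2v$, raises $\mu$ by the same amount, and keeps $\nu=0$. So $\alpha$ and $\beta$ never change. In $T$ steps, $f$ falls by at most $3T\omega^2/r\le1$, and the iterates stay in the linear region.

Since $(1-\beta')+(\alpha'+\beta')-\alpha'=1$, every iterate satisfies
$$\mathcal E_t\ge(1-\beta')^2+\omega^2(\alpha'+\beta')^2+4\alpha'^2+\frac{\beta^2}{r^2}\ge\frac{\omega^2}3+\frac4{9r^2}.$$
The first term on the right is at least $T^{-2/3}/9$ when $r\ge T^{1/3}$. The second is at least that large otherwise.

**Step 𝔅 (A constant step $\eta>3/r$).** Take $f\equiv1$ and $z_0=(0,2,3,0)$, so that $\beta_0=-r$. The update gives
$$\beta_{t+1}-1=(1-\eta r)(\beta_t-1)+r(\nu_{t+1}-\nu_t).$$
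If $|\beta_t-1|\ge1$, the last term is zero or has the sign opposite to $\beta_t-1$. Hence $|\beta_{t+1}-1|\ge2|\beta_t-1|$. By induction, $|\sigma_{t+1}-\sigma_t|=\eta|1-\beta_t|>3$ for all $t$.

One of any two consecutive iterates therefore has $|\sigma_t-1|\ge1$. There $\mathcal E_t\ge(1-\beta')^2+\beta'^2\ge1/2$. At least $T/3$ iterates are of this kind, so the average is at least $1/6$. ∎
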